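# Scenario and elicitation complexity of law invariant quasi-concave choice functions for multi-attribute prospects

Claude

*Autonomous unpublished manuscript*

## Abstract

Preference robust optimization works with finitely many scenarios and finitely many elicited comparisons. We study how many of each are needed in the worst case when the choice function is known only to be monotone, quasi-concave, law invariant, and Lipschitz in the supremum norm. For every compact set of outcomes, we give upper and lower bounds on the error of the best $n$-scenario approximation that serves all such choice functions at once. The bounds involve only one-sided convexified packing numbers and absolute constants. For finitely supported inputs, the upper bound is attained by solving logarithmically many linear programs.

For a fixed number $N$ of attributes with values in $[0,1]$, the error has exact order $n^{-2/(N+1)}$, whereas Wasserstein quantization gives $n^{-1/N}$. For prospects on $T\ge 4n$ equally likely scenarios, the order is $\min\{(\log(T/n))^{1/N}n^{-2/N},\,n^{-2/(N+1)}\}$. The same orders measure the ambiguity that remains once the choice function is known on all lotteries with $n$ outcomes. Finally, for small $\varepsilon$ and sufficiently large $T$, the shortest deterministic questionnaire that ranks all these $T$-scenario prospects to accuracy $\varepsilon$ has $(\log T)^{\Theta(\varepsilon^{-(N+1)/2})}$ pairwise comparisons.

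**Key words:** preference robust optimization, quasi-concave choice functions, multi-attribute prospects, scenario reduction, preference elicitation

## 1 Introduction

A decision maker (DM) can rarely state her preferences exactly. Preference robust optimization (PRO), introduced by Armbruster and Delage (2015), therefore optimizes against the worst choice function consistent with a few axioms and with her answers to a questionnaire. Wu, Haskell, Huang, and Xu (2022) showed that PRO is tractable under very weak axioms. Prospects may have many attributes, and the choice function need only be monotone, quasi-concave, Lipschitz and, if desired, law invariant.

Their model takes two finite inputs: a set of scenarios and a set of pairwise comparisons. Their algorithms are efficient in the size of both, but their analysis leaves open how large either must be to describe the DM's evaluations accurately. We treat both questions in the law invariant case and show that one geometric quantity governs them.

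### 1.1 Motivating examples

**Example 1.1** (Capital allocation). A firm has $N$ units and $T$ simulated revenue scenarios. In the law invariant model of Wu et al. (2022), each elicited prospect contributes a $T\times T$ block of variables, so the firm wants to discard most scenarios. It cannot tune the reduction to a risk measure, because the risk measure is unknown. One manager may be risk neutral, while another cares mainly about a very rare joint shortfall of several units. Random subsampling misses such events. Rounding to a grid is safe, but uses order $\varepsilon^{-N}$ scenarios for accuracy $\varepsilon$. We show that order $\varepsilon^{-(N+1)/2}$ suffices for bounded revenues.

**Example 1.2** (Questionnaire design). An expected utility maximizer can be identified from lotteries with two outcomes. For a general diversifying DM, it is unclear how complicated the lotteries must be, or how many are needed. Wu et al. (2022, Section 8) observed that law invariance greatly speeds up elicitation with one attribute, and hypothesized that more comparisons are needed with several. We prove a quantitative worst-case form of this hypothesis.

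### 1.2 Contributions

Throughout, choice functions are monotone, quasi-concave, law invariant, and Lipschitz in the supremum norm.

Our main result, Theorem 3.1, applies to any compact outcome set. It relates the best error achievable with $n$ scenarios to the longest list of outcomes in which each entry, even after a bonus of $\varepsilon$, dominates no mixture of its predecessors. Its constants do not depend on the number of attributes. It makes no assumption on densities or on how rare the bad outcomes are.

Theorem 4.1 gives the exact order of this error on $[0,1]^N$ for fixed $N$, jointly in the original and the reduced number of scenarios. Its lower bound is also an impossibility result for elicitation. There are two DMs who value every $n$-outcome lottery identically, yet disagree by an amount of this order on a more complicated prospect.

Theorem 5.1 concerns deterministic questionnaires that must rank all $T$-scenario prospects on the cube. It determines the order of the number of outcomes per lottery that they need. It also determines the logarithm of their length, up to a logarithmic factor in general and up to a constant factor for large $T$. Theorem 6.1 transfers the scenario bound to PRO problems with concave Lipschitz rewards and stagewise independent uncertainty.

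### 1.3 Literature review

#### 1.3.1 Scenario reduction

The standard theory measures error in a Wasserstein distance (Dupačová et al., 2003; Rujeerapaiboon et al., 2022). For distributions with a density, that distance cannot decay faster than $n^{-1/N}$ (Graf and Luschgy, 2000). The scenario tree bounds of Pflug and Pichler (2026) rest on this rate.

Stationary and dual quantization respect the convex order and give second-order errors for smooth integrands (Pagès and Wilbertz, 2012; Jourdain and Pagès, 2020). Kartowsky and Tal (2017) obtain an optimal second-order rate for one convex functional, mutual information. Fairbrother et al. (2022) generate scenarios for a given problem and tail level. Braverman et al. (2019) construct coresets that serve all ordered weighted clustering objectives at once. We know of no earlier sharp bound that is uniform over all law invariant quasi-concave evaluations of a multi-attribute prospect.

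#### 1.3.2 Preference elicitation

Elicitation schemes have been analyzed for expected utility (Chen et al., 2026), spectral risk measures (Cheng et al., 2023), and shortfall risk based on prospect theory (Zhang et al., 2026). In those models, a few functions of one variable describe the preference. Our class has no such description.

#### 1.3.3 Sources of the methods

Our geometric quantity is a one-sided version of the convexified packing number of Artstein et al. (2004). Its exponent on the cube is familiar from convex hull peeling (Dalal, 2004). We estimate it by grouping points according to their position shifted along a normal vector, an idea of Minty (1962) and Dudley (1974).

Our notion of closeness is a supremum-norm form of barycentric transport (Gozlan et al., 2017). Repeatedly removing a fixed fraction of the points is standard in discrepancy theory (Matoušek et al., 1993). The construction of stopping rules from exit frequencies follows Lovász and Winkler (1995). Our main new step is to produce, from the packing number, a stationary Markov chain with small trace and small drift, and to use it to remove scenarios.

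### 1.4 Organization

Section 2 sets up the model. Section 3 gives the general theorem and the algorithm, and Section 4 treats the cube. Sections 5 and 6 concern elicitation and optimization. Section 7 discusses limitations, and Section 8 concludes. Proofs are collected in the appendices.

## 2 Choice model

**Notation.** We write $[m]=\{1,\dots,m\}$, $\mathbf 1$ for a vector of ones, $\Delta_m$ for the probability simplex, $|\cdot|$ for the Euclidean norm, and $Q=[0,1]^N$. Vector inequalities are componentwise. The letters $c,C$ denote positive constants that depend only on $N$ and may change from line to line. We write $A\asymp B$ when $cB\le A\le CB$.

Let $\Omega=[0,1)$ carry Lebesgue measure. A *prospect* is a bounded measurable map $X:\Omega\to\mathbb R^N$ of gains. For $D\subset\mathbb R^N$, let $\mathcal L(D)$ be the set of prospects with values in $D$. Let $\mathcal L_T(D)$ consist of those that are constant on each interval $[(t-1)/T,t/T)$; these are the prospects on $T$ equally likely scenarios. Let $\mathcal S_n$ be the set of prospects with at most $n$ outcomes, located anywhere in $\mathbb R^N$ and with arbitrary probabilities.

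### 2.1 Choice functions

Let $\mathfrak F$ be the class of real-valued functions $\phi$ on prospects with the following four properties.

**Property 2.1.** [Mon] If $X\le Y$, then $\phi(X)\le\phi(Y)$.

**Property 2.2.** [QCo] $\phi(\lambda X+(1-\lambda)Y)\ge\min\{\phi(X),\phi(Y)\}$ for $\lambda\in[0,1]$.

**Property 2.3.** [Law] $\phi(X)$ depends only on the distribution of $X$.

**Property 2.4.** [Lip] $|\phi(X)-\phi(Y)|\le\|X-Y\|_\infty$.

Other Lipschitz constants follow by scaling. We call $\phi\in\mathfrak F$ *monetary* if it is concave and $\phi(X+t\mathbf 1)=\phi(X)+t$ for all $t\in\mathbb R$. All our lower bounds use only monetary functions, so they also apply to law invariant convex risk measures.

The next lemma shows that $\mathfrak F$ contains the finite law invariant model of Wu et al. (2022).

**Lemma 2.1.** *Every function on $\mathcal L_T(\mathbb R^N)$ with Properties 2.1–2.4 extends to a member of $\mathfrak F$.*

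In particular, their law invariant robust choice function extends to a member of $\mathfrak F$. Our upper bounds therefore apply to it as well as to the DM's true choice function.

### 2.2 Error measures

**Definition 2.1.** For a set $\mathcal X$ of prospects, the *scenario error* and the *residual ambiguity* are

$$
e_n(\mathcal X):=\sup_{X\in\mathcal X}\ \inf_{Y\in\mathcal S_n}\ \sup_{\phi\in\mathfrak F}|\phi(X)-\phi(Y)|,
$$

$$
a_n(\mathcal X):=\sup\{|\phi(X)-\phi'(X)|:\ X\in\mathcal X,\ \phi,\phi'\in\mathfrak F,\ \phi=\phi'\text{ on }\mathcal S_n\}.
$$

In $e_n$, the reduced prospect $Y$ is chosen before $\phi$ is known. The triangle inequality gives $a_n\le 2e_n$.

**Definition 2.2.** For $t\ge0$, prospects $X$ and $Y$ are *$t$-close* if one coupling of their distributions satisfies $\mathbb E[Y\mid X]\le X+t\mathbf 1$, and a possibly different coupling satisfies $\mathbb E[X\mid Y]\le Y+t\mathbf 1$.

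If $X,Y$ are $t$-close and $Y,Z$ are $t'$-close, then $X,Z$ are $(t+t')$-close. To see this, glue the couplings so that $X$ and $Z$ are conditionally independent given $Y$.

The following is a version of a well-known consequence of law invariance (cf. Jouini et al., 2006).

**Lemma 2.2.** *If $\mathbb E[Y\mid X]\le X+t\mathbf 1$ for some coupling and some $t\ge0$, then $\phi(Y)\le\phi(X)+t$ for all $\phi\in\mathfrak F$. Hence $t$-close prospects differ in value by at most $t$.*

## 3 Scenario reduction for a general outcome set

**Definition 3.1** (Descent). For $\varepsilon\ge0$, a list $x_1,\dots,x_k\in D$ is an *$\varepsilon$-descent* if there are weights $u_j\in\Delta_N$ such that

$$
\langle u_j,x_i-x_j\rangle>\varepsilon\qquad\text{for all } i<j.
$$

For real $k\ge1$, let $\kappa_D(k)$ be the least $\varepsilon\ge0$ for which every $\varepsilon$-descent in $D$ has at most $k$ terms.

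The least value exists because the inequalities are strict, and $\kappa_D$ is non-increasing. By the minimax theorem, the condition on $x_j$ says that $x_j+\varepsilon\mathbf 1$ dominates no convex combination of its predecessors.

**Theorem 3.1.** *Let $D\subset\mathbb R^N$ be compact and let $n\ge8$. Then*

$$
\tfrac12\,\kappa_D(2n)\ \le\ a_n(\mathcal L(D))\ \le\ 2e_n(\mathcal L(D))\ \le\ 136\sum_{j\ge0}\kappa_D(2^{j-3}n). \tag{1}
$$

*If $X\in\mathcal L(D)$ has a finite number $m>n$ of outcomes, Algorithm 1 solves at most $1+24\log(m/n)$ linear programs. It returns a lottery on $n$ of these outcomes that is $t$-close to $X$, with $t\le68\sum_{j\ge0}\kappa_D(2^{j-3}n)$.*

The two ends of (1) have the same order whenever $\kappa_D(k)$ has the order of a negative power of $k$.

### 3.1 Outline of proof of Theorem 3.1

We look for a Markov chain on the outcomes that preserves their probabilities, moves most of them, and raises the conditional mean by at most $\varepsilon$ per step. Individual jumps may be long, which is the source of the gain over Wasserstein methods. Duality shows that only a long descent can prevent such a chain from existing.

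We then choose a set of outcomes that the chain leaves quickly, and delete them by running the chain until it exits that set. Stationarity supplies a second stopping rule that restores the original distribution. The two rules give the two couplings of Definition 2.2.

For the lower bound, we put rapidly decreasing probabilities on a descent. Each of its outcomes then matters at its own tail level.

### 3.2 A stationary chain with small drift

Let the row vector $p$ assign positive probabilities to distinct outcomes $x_1,\dots,x_m\in D$, where $m\ge8$. Let $\mathcal M(p)$ be the set of stochastic matrices $P$ with $pP=p$ and $\operatorname{tr}P\le m/8$. It contains the matrix whose rows all equal $p$. Consider the linear program

$$
(\mathcal P(p))\qquad \min_{\varepsilon,\ P\in\mathcal M(p)}\ \varepsilon\quad\text{s.t.}\quad \sum_jP_{ij}x_j\le x_i+\varepsilon\mathbf 1,\quad\forall i\in[m].
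$$

Its value is non-negative by stationarity. By the minimax theorem, its value is at most $\varepsilon$ if, for all $s_1,\dots,s_m\in\mathbb R^N_{\ge0}$, some $P\in\mathcal M(p)$ satisfies

$$
\sum_{i,j}p_iP_{ij}\langle s_i,x_j-x_i\rangle\le\varepsilon\sum_ip_i\|s_i\|_1. \tag{2}
$$

**Proposition 3.2.** $\operatorname{val}(\mathcal P(p))\le\kappa_D(m/8)$.

### 3.3 An elimination algorithm

**Proposition 3.3.** *Let $(\varepsilon,P)$ be feasible for $\mathcal P(p)$.*

*(i) A greedy procedure finds $S\subset[m]$ with $|S|\ge m/24$ such that*

$$
\sum_{j\in S}P_{ij}\le\tfrac34\quad\text{and}\quad\sum_{j\in S}p_jP_{ji}\le\tfrac34p_i,\qquad\forall i\in S. \tag{3}
$$

*(ii) Let $S$ satisfy (3). Start the chain $P$ from $p$, and let $p'$ be the distribution of its first state outside $S$. Then $p'_i\ge p_i$ for $i\notin S$, and the lotteries $p$ and $p'$ are $4\varepsilon$-close.*

Condition (3) passes to subsets of $S$, and $p'$ is found by solving one linear system.

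> **Algorithm 1:** Scenario elimination
>
> **Input:** a lottery $p$ and a target $n\ge8$. Set $t:=0$.
>
> **While** $p$ has $m>n$ outcomes:
> 1. Find an optimal solution $(\varepsilon,P)$ of $\mathcal P(p)$.
> 2. Find $S$ by Proposition 3.3(i). If $|S|>m-n$, shrink it to size $m-n$.
> 3. Set $p:=p'$ and $t:=t+4\varepsilon$.
>
> **Return** $p$ and $t$.

By Lemma 2.2, the returned $t$ certifies the error on the given input for every $\phi\in\mathfrak F$.

### 3.4 Choice functions that agree on simple lotteries

**Proposition 3.4.** *Let $X$ take values $x_1,\dots,x_m$ with probabilities $p_i>0$, where $m>n$. Suppose that affine functions $\ell_i(x)=f_i-\langle s_i,x-x_i\rangle$, with $s_i\ge0$ and $r_i:=\|s_i\|_1>0$, satisfy*

$$
\ell_j(x_i)\le f_i-\gamma r_i,\qquad\forall j\ne i, \tag{4}
$$

*for some $\gamma>0$. Let $\theta$ be the share of $\sum_ip_ir_i$ contributed by its $m-n$ smallest terms. Then there are monetary $\phi_1,\phi_2\in\mathfrak F$ that coincide on $\mathcal S_n$ and satisfy $\phi_1(X)-\phi_2(X)\ge\theta\gamma$.*

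## 4 Exact rates for bounded attributes

For $T\ge4n$, define

$$
\rho(n,T):=\min\left\{\bigl(\log(T/n)\bigr)^{1/N}n^{-2/N},\ n^{-2/(N+1)}\right\}.
$$

**Theorem 4.1.** *(i) There is an absolute constant $C_0$ such that $e_n(\mathcal L(Q))\le C_0N^{3/2}n^{-2/(N+1)}$ for all $n,N\ge1$.*

*(ii) For all $n\ge1$ and $T\ge4n$,*

$$
a_n(\mathcal L_T(Q))\asymp e_n(\mathcal L_T(Q))\asymp\rho(n,T).
$$

*Consequently $a_n(\mathcal L(Q))\asymp e_n(\mathcal L(Q))\asymp n^{-2/(N+1)}$. For finitely supported inputs and $n\ge8$, Algorithm 1 attains these upper bounds.*

The factor $\log(T/n)$ counts the tail levels that the original scenarios can distinguish. The error grows with this count until it reaches order $n^{2/(N+1)}$, and then saturates. The upper bound only reweights original outcomes, while the lower bound allows arbitrary new ones. Moving outcomes therefore cannot improve the worst-case order.

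## 5 Preference elicitation

A *questionnaire* presents pairs of prospects. Each answer reveals which has the larger value, or that they tie. The next pair may be any deterministic function of the earlier answers. At the end, the questionnaire outputs a function $\hat\phi:\mathcal L_T(Q)\to\mathbb R$ that depends only on the answers.

**Definition 5.1.** A questionnaire is *$(T,\varepsilon)$-accurate* if, for every $\phi\in\mathfrak F$,

$$
\hat\phi(X)\ge\hat\phi(Y)\ \Longrightarrow\ \phi(X)\ge\phi(Y)-\varepsilon,\qquad\forall X,Y\in\mathcal L_T(Q).
$$

Let $K(T,\varepsilon)$ be the least worst-case length of such a questionnaire.

Accuracy means that maximizing $\hat\phi$ over any subset of $\mathcal L_T(Q)$ gives an $\varepsilon$-optimal decision. This is the natural requirement when preferences are elicited once and reused. Define

$$
\nu=\nu(T,\varepsilon):=\min\left\{T,\ \ \varepsilon^{-N/2}\sqrt{\log(2+T\varepsilon^{N/2})},\ \ \varepsilon^{-(N+1)/2}\right\}.
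$$

**Theorem 5.1.** *There are $\varepsilon_0>0$ and $T_0$, depending only on $N$, such that the following hold for $0<\varepsilon\le\varepsilon_0$ and $T\ge T_0$.*

*(i) Some non-adaptive $(T,\varepsilon)$-accurate questionnaire has at most $(\varepsilon^{-1}\log T)^{C\nu}$ comparisons, all between lotteries with at most $C\nu$ outcomes.*

*(ii) No questionnaire confined to lotteries with at most $c\nu$ outcomes is $(T,\varepsilon)$-accurate, whatever its length. Moreover, $K(T,\varepsilon)\ge e^{c\nu}$.*

*(iii) If $\log T\ge\varepsilon^{-(N+2)}$, then*

$$
(\log T)^{c\,\varepsilon^{-(N+1)/2}}\le K(T,\varepsilon)\le(\log T)^{C\varepsilon^{-(N+1)/2}}.
$$

The table shows three regimes. The symbol $\tilde\Theta$ hides one factor $\log(1/\varepsilon)$.

| Number of scenarios | Order of outcomes per lottery | Comparisons |
|---|---|---|
| $T\le\varepsilon^{-N/2}$ | $T$ | $\exp\tilde\Theta(T)$ |
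| $\varepsilon^{-N}\le T\le e^{1/\varepsilon}$ | $\varepsilon^{-N/2}\sqrt{\log T}$ | $\exp\tilde\Theta(\varepsilon^{-N/2}\sqrt{\log T})$ |
| $\log T\ge\varepsilon^{-(N+2)}$ | $\varepsilon^{-(N+1)/2}$ | $(\log T)^{\Theta(\varepsilon^{-(N+1)/2})}$ |

Under law invariance, the length is thus eventually polylogarithmic in $T$, but it remains exponential in $T$ up to $T=\varepsilon^{-N/2}$. Each additional attribute multiplies both this threshold and the order of the final exponent by $\varepsilon^{-1/2}$.

## 6 Preference robust optimization

Let $\xi=(\xi_1,\dots,\xi_H)$ have independent components with values in $[0,1]^d$. A *policy* $z=(z_0,\dots,z_H)$ takes values in a compact convex set $\mathcal Z$, and $z_h$ is a measurable function of $\xi_1,\dots,\xi_h$. In particular, $z_0$ is deterministic.

**Assumption 6.1.** The reward $G:\mathcal Z\times[0,1]^{dH}\to\mathbb R^N$ is continuous and is $\Lambda$-Lipschitz in $\xi$ for the supremum norms. For each $z_0$, it is componentwise concave in $(z_1,\dots,z_H,\xi)$.

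For bounded returns, this covers both the portfolio problem and the capital allocation problem of Wu et al. (2022). Let $V(\phi,\xi):=\sup_z\phi(G(z,\xi))$.

**Theorem 6.1.** *For every $n\ge1$ there are independent lotteries $\zeta_1,\dots,\zeta_H$, each with at most $n$ outcomes and depending only on the distribution of $\xi$, such that*

$$
|V(\phi,\xi)-V(\phi,\zeta)|\le\Lambda\delta,\qquad\delta:=C_0d^{3/2}n^{-2/(d+1)},
$$

*for every $N$, every $\phi\in\mathfrak F$, and every problem satisfying Assumption 6.1. Every policy for $\zeta$ can be converted, without knowing $\phi$, into a policy for $\xi$ whose value is lower by at most $\Lambda\delta$.*

For fixed $d$, $H$, and $\Lambda$, a tree with $O(\varepsilon^{-H(d+1)/2})$ leaves therefore has accuracy $\varepsilon$ for all these preferences at once. The quantized trees of Pflug and Pichler (2026) have order $\varepsilon^{-Hd}$ leaves, although their construction also handles dependence between stages.

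## 7 Discussion

**Remaining gaps.** We do not know whether the sum in (1) can be replaced by a single term. That sum causes a factor $N$ in Theorem 4.1(i). When $\log T<\varepsilon^{-(N+2)}$, our bounds on $\log K$ differ by a factor of order $\log(1/\varepsilon)$.

**Scope.** The results are worst-case statements for bounded outcomes. A particular distribution may need fewer scenarios, and a questionnaire tailored to one decision problem may be shorter. We have neither optimized the constants nor tested Algorithm 1 numerically.

## 8 Conclusions

For monotone, law invariant, Lipschitz preferences, diversification alone reduces the worst-case number of scenarios on the cube to order $\varepsilon^{-(N+1)/2}$. This order is optimal and is attained by linear programming. It is also the number of outcomes that elicitation lotteries must be allowed to have and, for large $T$, the order of the exponent of $\log T$ in the length of a questionnaire. All three facts reflect the length of the longest descent in the outcome set.

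## A Proofs for Section 2

### A.1 Proof of Lemma 2.1 (extension)

Identify $\mathcal L_T(\mathbb R^N)$ with $\mathbb R^{T\times N}$, and let $\phi_T$ be the given function. Define

$$
\phi(X):=\inf_w\ \phi_T\bigl((T\,\mathbb E[w_tX])_{t\in[T]}\bigr),
$$

where $w:\Omega\to\Delta_T$ is measurable and $\mathbb Ew_t=1/T$ for all $t$. For fixed $w$, the inner map of $X$ is linear, monotone, and non-expansive. Hence $\phi$ is finite and satisfies [Mon], [QCo], and [Lip]. Replacing $w$ by $\mathbb E[w\mid X]$ shows that it satisfies [Law].

If $X\in\mathcal L_T(\mathbb R^N)$, the argument of $\phi_T$ equals $AX$ for a doubly stochastic matrix $A$, and $A=I$ is allowed. Birkhoff's theorem, [QCo], and [Law] give $\phi_T(AX)\ge\phi_T(X)$. Thus $\phi(X)=\phi_T(X)$. ∎

### A.2 Proof of Lemma 2.2 (conditional expectations)

Round $X$ and $Y$ to finitely valued $X'$ and $Y'$, each within $\eta$ in supremum norm. Then $Z:=\mathbb E[Y'\mid X']\le X'+(t+2\eta)\mathbf 1$. By [Law], we may assume that the level sets of $X'$ are intervals and that $Y'$ is a step function on each.

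Rotate every such interval cyclically by the fraction $k/q$ of its length, for $k=0,\dots,q-1$. This gives $q$ prospects with the distribution of $Y'$, whose average converges uniformly to $Z$ as $q\to\infty$. By [QCo], [Law], and [Lip], we get $\phi(Z)\ge\phi(Y')$. Then [Mon] and [Lip] give $\phi(Y)\le\phi(X)+t+4\eta$. Let $\eta\to0$. ∎

## B Proofs for Section 3

### B.1 Proof of Proposition 3.2 (small drift)

Put $\varepsilon=\kappa_D(m/8)$. We verify (2). Write $s_i=\|s_i\|_1u_i$ with $u_i\in\Delta_N$. For $i\ne j$, draw an arc $i\to j$ if $\langle u_i,x_j-x_i\rangle\le\varepsilon$.

Start with residual masses $q=p$. While the vertices with positive residual mass contain a directed cycle, send the smallest residual mass on that cycle around it, and subtract this amount at each of its vertices. Each step exhausts a vertex, so the process ends. Let $F_{ij}$ be the total flow from $i$ to $j$, and put

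$$
P_{ij}=F_{ij}/p_i\quad(i\ne j),\qquad P_{ii}=q_i/p_i.
$$

Both the inflow and the outflow at $i$ equal $p_i-q_i$. Hence $P$ is stochastic and $pP=p$. Since $P$ moves only along arcs, (2) holds.

The vertices with $q_i>0$ induce an acyclic graph. List them so that no arc goes from a later vertex to an earlier one. This list is an $\varepsilon$-descent, so it has at most $m/8$ terms. Therefore $\operatorname{tr}P\le m/8$. ∎

### B.2 Proof of Proposition 3.3 (elimination)

*Part (i).* Let $W_{ij}=P_{ij}+p_jP_{ji}/p_i$. Each row of $W$ sums to $2$, and $\operatorname{tr}W\le m/4$. Assign the indices one at a time to eight classes. Put $i$ in a class that minimizes $\sum_j(W_{ij}+W_{ji})$, summed over the current members $j$ of that class.

The off-diagonal weight inside classes is then at most $2m/8$. Including the diagonal, the total is at most $m/2$. Hence at least $m/3$ indices $i$ satisfy $\sum_{j\in\text{class}(i)}W_{ij}\le3/4$. At least $m/24$ of them share a class, and these form a set $S$ satisfying (3).

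*Part (ii).* Let $(I_k)_{k\ge0}$ be the chain. Each coordinate of $x_{I_k}-k\varepsilon\mathbf 1$ is a supermartingale with bounded increments. So every possibly randomized stopping time $\tau$ with finite mean satisfies

$$
\mathbb E[x_{I_\tau}\mid I_0=i]\le x_i+\varepsilon\,\mathbb E[\tau\mid I_0=i]\,\mathbf 1. \tag{5}
$$

First take $\tau=\min\{k\ge0:I_k\notin S\}$. By the first inequality in (3), its mean is at most $4$ from every start. This gives a coupling from $p$ to $p'$ with drift at most $4\varepsilon$. Since $\tau=0$ outside $S$, we have $p'_i\ge p_i$ there.

For the reverse coupling, let $v_i$ be the expected number of visits to $i$ strictly before $\tau$. Then $v$ vanishes outside $S$, and the second inequality in (3) gives

$$
v_S=\sum_{k\ge0}p_SP_{SS}^k\le4p_S.
$$

Counting arrivals and departures gives $p+vP=v+p'$. Put $v'=4p-v$, so that $0\le v'\le4p$. Since $pP=p$,

$$
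p'+v'P=p+v'. \tag{6}
$$

Now start the chain from $p'$. At each visit to $i$, take another step with probability $\alpha_i=v'_i/(p_i+v'_i)\le4/5$, and otherwise stop. The vector of expected visits is the unique solution of $y=p'+y\operatorname{diag}(\alpha)P$. By (6), it equals $p+v'$. The chain therefore stops at $i$ with probability $(p_i+v'_i)(1-\alpha_i)=p_i$.

From every start, the expected number of steps is at most $\sum_{k\ge1}(4/5)^k=4$. Inequality (5) now gives the reverse coupling. ∎

### B.3 Proof of Proposition 3.4 (two choice functions)

Let $\mathcal W$ be the convex set of measurable maps $w:\Omega\to\Delta_m$ with $\mathbb Ew=p$. Define

$$
\phi_1(Y):=\sup\Bigl\{t:\ Y-t\mathbf 1\ge\sum_iw_ix_i\text{ a.s. for some }w\in\mathcal W\Bigr\}.
$$

This function is finite, monotone, concave, and translation invariant, and hence Lipschitz. Replacing $w$ by $\mathbb E[w\mid Y]$ proves [Law]. Clearly $\phi_1(X)\ge0$.

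If $F$ is the maximum of a nonempty family of the $\ell_i$ and $b\in\mathbb R$, define

$$
\phi_{F,b}(Y):=\sup\{t:\ \mathbb EF(Y-t\mathbf 1)\le b\}. \tag{7}
$$

Here $F$ is convex and non-increasing, and $t\mapsto\mathbb EF(Y-t\mathbf 1)$ is an increasing bijection of $\mathbb R$. So $\phi_{F,b}$ is a monetary member of $\mathfrak F$. Take

$$
F=\max_i\ell_i,\qquad R=\sum_ip_ir_i,\qquad b=\sum_ip_if_i-\theta\gamma R,\qquad\phi_2=\min\{\phi_1,\phi_{F,b}\}.
$$

Since $\mathbb EF(X-t\mathbf 1)\ge\sum_ip_if_i+tR$, we have $\phi_2(X)\le-\theta\gamma$.

It remains to show that $\phi_{F,b}\ge\phi_1$ on $\mathcal S_n$. Let $Y\in\mathcal S_n$, and suppose that $Y-t\mathbf 1\ge\sum_iw_ix_i$ with $w\in\mathcal W$. For each outcome of $Y-t\mathbf 1$, choose an index $j$ at which the maximum defining $F$ is attained. The chosen indices form a set $J$ with $|J|\le n$. By (4), almost surely,

$$
F(Y-t\mathbf 1)=\ell_j(Y-t\mathbf 1)\le\sum_iw_i\ell_j(x_i)\le\sum_iw_if_i-\gamma\sum_{i\notin J}w_ir_i.
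$$

The expectation of the right side is at most $b$. Hence $\phi_{F,b}(Y)\ge t$. ∎

### B.4 Proof of Theorem 3.1

*Upper bound.* Every round of Algorithm 1, except possibly the last, multiplies the number of outcomes by at most $23/24$. This gives the bound on the number of rounds. Counting backwards from $j=0$, round $j$ starts with at least $(24/23)^jn$ outcomes. Since $(24/23)^{17}>2$, Propositions 3.2 and 3.3 give

$$
t\le4\sum_{j\ge0}\kappa_D\bigl((24/23)^jn/8\bigr)\le68\sum_{j\ge0}\kappa_D(2^{j-3}n).
$$

For a general $X\in\mathcal L(D)$, first round it to a finite $\eta$-net contained in $D$. This adds an arbitrarily small $\eta$ to the closeness bound. Now apply Lemma 2.2.

*Lower bound.* Let $0<\varepsilon<\kappa_D(2n)$, and take an $\varepsilon$-descent with $m>2n$ terms. For large $B$, put

$$
\ell_j(x)=B^j\bigl(\varepsilon-\langle u_j,x-x_j\rangle\bigr),
$$

so that $f_j=B^j\varepsilon$ and $r_j=B^j$. If $j>i$, then $\ell_j(x_i)<0$. If $j<i$, then $\ell_j(x_i)\le B^{i-1}(\varepsilon+\operatorname{diam}D)$. Thus (4) holds with $\gamma=\varepsilon-(\varepsilon+\operatorname{diam}D)/B$.

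Choose $p_i$ proportional to $B^{-i}$. Then $\theta=1-n/m\ge1/2$, and Proposition 3.4 gives $a_n(\mathcal L(D))\ge\gamma/2$. Let $B\to\infty$ and $\varepsilon\uparrow\kappa_D(2n)$. ∎

## C Proofs for Section 4

### C.1 Descents in the cube

**Lemma C.1.** *Let $0<\varepsilon\le1$. Suppose that $x_1,\dots,x_k\in Q$ and vectors with $|u_j|\le1$ satisfy $\langle u_j,x_i-x_j\rangle>\varepsilon\sqrt N$ for $i<j$. Then $k\le(25/\varepsilon)^{(N+1)/2}$.*

*Proof.* Divide the points by $\sqrt N$ and rescale each $u_j$ to unit length, choosing $u_1$ arbitrarily. Then $|x_j|\le1$ and $\langle u_j,x_i-x_j\rangle>\varepsilon$ for $i<j$.

The ball of radius $2$ has a $\sqrt\varepsilon$-net with at most $(5/\sqrt\varepsilon)^N$ points. Assign to $j$ a net point $z_j$ within $\sqrt\varepsilon$ of $x_j-u_j$. Then $|x_j-z_j|^2$ lies in $[(1-\sqrt\varepsilon)^2,(1+\sqrt\varepsilon)^2]$. Split this interval into at most $5/\sqrt\varepsilon$ pieces of length at most $\varepsilon$.

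Suppose that $i<j$ have the same net point $z$ and the same piece. Then

$$
\langle u_j,x_i-x_j\rangle\le\tfrac12\bigl(|x_i-z|^2-|x_j-z|^2-|x_i-x_j|^2\bigr)+\sqrt\varepsilon\,|x_i-x_j|\le\varepsilon,
$$

a contradiction. Hence $k\le(5/\sqrt\varepsilon)^{N+1}$. ∎

Together with $\kappa_Q\le1$, this gives

$$
\kappa_Q(k)\le25\sqrt N\,k^{-2/(N+1)},\qquad k\ge1. \tag{8}
$$

### C.2 Drift when no outcome is too rare

**Lemma C.2.** *Suppose that $p$ has $m\ge8$ outcomes in $Q$, each of probability at least $1/T$. Then $\operatorname{val}(\mathcal P(p))\le CL^{1/N}m^{-2/N}$, where $L=\log(16T/m)$.*

*Proof.* Note that $m\le T$, so $L>1$. Fix $0<\varepsilon\le1$ and vectors $s_i\ge0$, not all zero. In this proof put $r_i=|s_i|$, and normalize so that $\sum_ip_ir_i=1$. We partition $[m]$ into groups within which

$$
\langle s_i-s_j,x_j-x_i\rangle\le\varepsilon(1+r_i+r_j). \tag{9}
$$

*Indices with $r_i>e^L$.* Here $p_ir_i>16/m$, so there are fewer than $m/16$ such indices. Make each a singleton group.

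*Indices with $r_i\le1$.* Group them according to a cell of diameter $\sqrt\varepsilon$ containing $x_i-s_i$. This uses at most $C\varepsilon^{-N/2}$ groups. Within a group, the left side of (9) is at most $\frac14|(x_i-s_i)-(x_j-s_j)|^2\le\varepsilon/4$.

*Indices with $1<r_i\le e^L$.* Put

$$
u_i=s_i/r_i,\qquad h_i=1+(\log r_i)/L\in(1,2],\qquad g_i=r_i/h_i.
$$

From a net of size $C\varepsilon^{-N/2}$, choose $z_i$ within $\sqrt\varepsilon$ of $x_i-h_iu_i$, and let $y_i=x_i-z_i$. Then $|y_i-h_iu_i|\le\sqrt\varepsilon$, so $\bigl||y_i|^2-h_i^2\bigr|\le5\sqrt\varepsilon$. Group the indices by $z_i$ and by an interval of length $\beta=\sqrt{\varepsilon/L}$ containing $|y_i|^2-h_i^2$. This uses at most $C\sqrt L\,\varepsilon^{-N/2}$ groups.

Within such a group, the calculation in Lemma C.1 gives

$$
\langle s_i,x_j-x_i\rangle\le\tfrac12g_i\bigl(|y_j|^2-|y_i|^2+\varepsilon\bigr).
$$

Assume $r_i\ge r_j$, and put $\lambda=\log(r_i/r_j)$. Since $L>1$, the function $r/(1+(\log r)/L)$ is increasing for $r\ge1$. Also $g_j/g_i\ge e^{-\lambda}$. Hence $0\le g_i-g_j\le\lambda g_i$. Moreover,

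$$
|y_j|^2-|y_i|^2\le\beta+h_j^2-h_i^2\le\beta-2\lambda/L.
$$

Adding the bounds for $(i,j)$ and $(j,i)$ yields

$$
\langle s_i-s_j,x_j-x_i\rangle\le\tfrac12g_i\lambda(\beta-2\lambda/L)_++\tfrac12\varepsilon(g_i+g_j)\le\tfrac1{16}\varepsilon g_i+\tfrac12\varepsilon(g_i+g_j).
$$

This proves (9), because $g_i\le r_i$.

Now let $P$ resample from $p$ within each group. Then $p_iP_{ij}$ is symmetric, so $pP=p$. The trace of $P$ is the number of groups, which is at most $m/16+C\sqrt L\,\varepsilon^{-N/2}$. By symmetry and (9), the left side of (2) is at most

$$
\tfrac32\varepsilon\le\tfrac32\varepsilon\sum_ip_i\|s_i\|_1.
$$

Choosing $\varepsilon$ to be a large enough constant multiple of $L^{1/N}m^{-2/N}$ makes the trace at most $m/8$. If this choice exceeds $1$, use the trivial bound $\operatorname{val}(\mathcal P(p))\le1$. ∎

### C.3 A hard configuration

**Lemma C.3.** *Let $T\ge4n$. There are points $x_1,\dots,x_{2n}\in Q$, affine functions $\ell_i$ as in Proposition 3.4, and numbers $L\ge1$ and $\gamma\ge c\rho(n,T)$ such that:*

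*(a) $\ell_j(x_i)\le f_i-\gamma\max\{r_i,r_j\}$ for $j\ne i$;*

*(b) $Lf_i\le r_i\le2Lf_i$;*

*(c) $1\ge f_1\ge\dots\ge f_{2n}\ge2n/T$ and $f_{i+1}\ge f_i/e$.*

*Proof.* Write $x=(x',x_N)$ and $g(x)=\frac12|x'-\mathbf 1|^2-x_N$. When $N=1$, omit $x'$. Let $L\ge1$ and $0<\delta\le1/L$.

Let $x'$ range over a grid of spacing $\sqrt\delta$ in $[1-1/N,1]^{N-1}$. Let $h$ range over a grid of spacing $\sqrt{\delta/L}$ in $[0,1/2]$, and determine $x_N$ by $g(x)=-h$. This gives at least $c\sqrt L\,\delta^{-N/2}$ points of $Q$. At each of them, $-\nabla g\ge0$ and $1\le\|\nabla g\|_1\le2$. For any two,

$$
\langle\nabla g(x_j),x_i-x_j\rangle=g(x_i)-g(x_j)-\tfrac12|x_i'-x_j'|^2. \tag{10}
$$

Let $\ell_i$ be the tangent plane to $e^{Lg}$ at $x_i$. Then $f_i=e^{Lg(x_i)}$ and (b) holds. With $a=L(g(x_i)-g(x_j))$, identity (10) gives

$$
f_i-\ell_j(x_i)=f_j\bigl(e^a-1-a+\tfrac12L|x_i'-x_j'|^2\bigr).
$$

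If $a=0$ and $i\ne j$, this is at least $\delta Lf_j/2$. Otherwise $|a|\ge\sqrt{\delta L}$, and

$$
\frac{e^a-1-a}{\max\{1,e^a\}}\ge\int_0^{|a|}te^{-t}\,dt\ge\frac{\delta L}{6}.
$$

In both cases (a) holds with $\gamma=\delta/12$.

Finally, take $L=\min\{\log(T/n),n^{2/(N+1)}\}$, so that $\rho(n,T)=L^{1/N}n^{-2/N}$. Let $\delta$ be a small constant multiple of $\rho(n,T)$. Then $\delta L\le1$ and there are at least $2n$ points. Keep the first $2n$ in order of increasing $h$. Part (c) follows from $\sqrt{\delta L}\le1$ and $e^{-L/2}\ge\sqrt{n/T}\ge2n/T$. ∎

We use (c) to choose probabilities. On any nonempty subset of $[2n]$, the probabilities proportional to $1/f_i$ are all at least $1/T$. Round each up or down to a multiple of $1/T$, keeping their sum equal to one. This changes each by a factor in $[1/2,2]$. We call the result the *balanced probabilities* on that subset.

### C.4 Proof of Theorem 4.1

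The upper bounds are trivial for $n<8$, since the error is at most $1$. For $n\ge8$, insert (8) into Theorem 3.1. The resulting geometric series satisfies $\sum_{j\ge0}2^{-2j/(N+1)}\le N+1$, which proves (i).

If $X\in\mathcal L_T(Q)$, Proposition 3.3(ii) shows that all surviving probabilities remain at least $1/T$. Lemma C.2 therefore applies in every round. Summing as in Section B.4 gives

$$
t\le C\bigl(\log(16T/n)\bigr)^{1/N}n^{-2/N}.
$$

Since $T\ge4n$, this and the bound from (i) give $t\le C\rho(n,T)$.

For the lower bound, put the balanced probabilities on all $2n$ points of Lemma C.3. This defines a prospect in $\mathcal L_T(Q)$. The numbers $p_ir_i$ differ by a factor of at most $8$, so $\theta\ge1/16$. Proposition 3.4 gives $a_n(\mathcal L_T(Q))\ge c\rho(n,T)$. The lower bound for $\mathcal L(Q)$ follows by taking $T$ large. ∎

## D Proofs for Section 5

### D.1 Two lemmas

**Lemma D.1.** *For every $A\ge1$ there are $c,C$, depending only on $A$ and $N$, with the following properties. If $1\le n\le c\nu$, then $T\ge4n$ and $\rho(n,T)\ge A\varepsilon$. If $C\nu\le n\le T/4$, then $\rho(n,T)\le\varepsilon/A$.*

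*Proof.* Put $y=T\varepsilon^{N/2}$. If $n\le c\nu$ and $c\le1/4$, then

$$
T/n\ge4\max\Bigl\{1,\ y/\sqrt{\log(2+y)}\Bigr\}\ge\sqrt{2+y}.
$$

Thus $n^{-2}\log(T/n)\ge\varepsilon^N/(2c^2)$. Also $n^{-2/(N+1)}\ge c^{-2/(N+1)}\varepsilon$. Taking $c$ small proves the first claim.

Now let $C\nu\le n\le T/4$ with $C\ge2$. Then $\nu$ is the second or third term in its definition. If it is the second, then $n\ge\varepsilon^{-N/2}$, so $\log(T/n)\le\log(2+y)$ and $\rho\le C^{-2/N}\varepsilon$. If it is the third, then $\rho\le C^{-2/(N+1)}\varepsilon$. ∎

**Lemma D.2.** *Let $M\ge2$. Suppose that $X_1,\dots,X_M\in\mathcal L_T(Q)$ and $\phi_1,\dots,\phi_M\in\mathfrak F$ satisfy $\phi_a(X_a)\le0$ and $\phi_a(X_b)>\varepsilon$ for $b\ne a$. Then $K(T,\varepsilon)\ge\lfloor M/2\rfloor\log_32$.*

*Proof.* For each $S\subset[M]$ of size $\lfloor M/2\rfloor$, let $\phi_S=\min_{a\in S}\phi_a\in\mathfrak F$. Given two different such sets, choose $a\in S\setminus S'$ and $b\in S'\setminus S$. Accuracy for $\phi_S$ forces $\hat\phi(X_b)>\hat\phi(X_a)$, while accuracy for $\phi_{S'}$ forces the opposite. Different sets must therefore produce different answer sequences. Hence $3^K\ge\binom M{\lfloor M/2\rfloor}\ge2^{\lfloor M/2\rfloor}$. ∎

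### D.2 Proof of Theorem 5.1(i)

Let $\eta=\varepsilon/6$. By Section C.4 and Lemma D.1, each $X\in\mathcal L_T(Q)$ is $\eta$-close to a lottery $p$ on at most $C\nu$ outcomes, each of probability at least $1/T$. If the target size in Lemma D.1 exceeds $T/4$, we simply keep $X$.

Round each $Tp_i\in[1,T]$ down to an integer power of $1+\eta$, and normalize. Each probability changes by a factor between $(1+\eta)^{-1}$ and $1+\eta$. A maximal coupling of the two lotteries leaves the outcome unchanged with conditional probability at least $1-\eta$, given either coordinate. So they are $\eta$-close. Finally, round the outcomes to a grid of spacing $\eta$.

The resulting lottery $Y_X$ is $(\varepsilon/2)$-close to $X$. It belongs to a fixed set of at most $(\varepsilon^{-1}\log T)^{C\nu}$ lotteries. Compare all pairs in this set, and let $\hat\phi(X)$ be the number of its members that are strictly worse than $Y_X$. If $\hat\phi(X)\ge\hat\phi(X')$, then $\phi(Y_X)\ge\phi(Y_{X'})$. Lemma 2.2 gives $\phi(X)\ge\phi(X')-\varepsilon$. ∎

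### D.3 Proof of Theorem 5.1(ii)

By Lemma D.1, we may take $n=\lfloor c\nu\rfloor$ so that $\rho(n,T)/\varepsilon$ exceeds any prescribed constant. By the choice of $\varepsilon_0$ and $T_0$, we may also assume that $n$ is large.

*Number of outcomes.* Section C.4 gives $X\in\mathcal L_T(Q)$ and functions $\phi_1,\phi_2$ that agree on $\mathcal S_n$, with $\phi_1(X)-\phi_2(X)>2\varepsilon$. By monotonicity and continuity, there is $t\in[0,1]$ for which their common value at $t\mathbf 1$ is the midpoint of $\phi_1(X)$ and $\phi_2(X)$. The two DMs rank $X$ and $t\mathbf 1$ oppositely, each by more than $\varepsilon$. No comparison within $\mathcal S_n$ distinguishes them, so no questionnaire confined to $\mathcal S_n$ is accurate.

*Number of comparisons.* Split the points of Lemma C.3 into the pairs $\{2k-1,2k\}$, for $k\in[n]$. Let $p_k$ be the balanced probabilities on the even indices. By (b) and (c), there is $w>0$ such that $w\le p_kr_i\le Aw$ whenever $i$ belongs to pair $k$, where $A=8e$.

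For $\sigma\in\{0,1\}^n$, let $X_\sigma\in\mathcal L_T(Q)$ take the value $x_{2k-\sigma_k}$ with probability $p_k$. Using (7), define

$$
F_\sigma=\max_k\ell_{2k-\sigma_k},\qquad b_\sigma=\sum_kp_kf_{2k-\sigma_k},\qquad\phi_\sigma=\phi_{F_\sigma,b_\sigma}.
$$

Then $\phi_\sigma(X_\sigma)=0$. Put $t=\gamma/(16A)$. By (a),

$$
\ell_i(x_i-t\mathbf 1)=f_i+tr_i,\qquad\ell_j(x_i-t\mathbf 1)\le f_i-\gamma r_i/2\quad(j\ne i).
$$

If $\sigma$ and $\tau$ differ in at least $n/4$ coordinates, it follows that

$$
\mathbb EF_\sigma(X_\tau-t\mathbf 1)\le b_\tau+tAnw-\gamma nw/8=b_\tau-\gamma nw/16.
$$

By Hoeffding's inequality, a maximal binary code with minimum distance at least $n/4$ has at least $e^{n/8}$ words. All $b_\sigma$ lie in $[0,Anw]$, and $\gamma\ge cn^{-2}$. So at least $e^{n/8}/(Cn^2)$ codewords have their values $b_\sigma$ in one interval of length $\gamma nw/16$. For distinct such words, $\phi_\sigma(X_\tau)\ge t>\varepsilon$. Lemma D.2 gives $K(T,\varepsilon)\ge e^{c\nu}$. ∎

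### D.4 Proof of Theorem 5.1(iii)

The upper bound follows from (i), because $1/\varepsilon\le\log T$.

For the lower bound, put $\gamma=9\varepsilon$. Use the grid in the proof of Lemma C.3 with $\delta=5\gamma$ and $L=1/\delta$. Order its points by increasing $g$, and take $u_j=-\nabla g(x_j)/\|\nabla g(x_j)\|_1$. By (10), $\langle u_j,x_i-x_j\rangle\ge\delta/4>\gamma$ for $i<j$. We thus obtain a $\gamma$-descent $x_0,x_1,\dots,x_k$ with $k$ even and $k\asymp\varepsilon^{-(N+1)/2}$.

Let $B=\lceil40/\gamma\rceil$, and let $q$ be the largest integer with $B^{kq+1}\le T$. The assumption on $T$ gives $q\ge4\sqrt{\log T}$ for small $\varepsilon$. For $a\in[q]^k$, let $X_a\in\mathcal L_T(Q)$ assign probability

$$
\alpha_j(a)=B^{(k-j)q+a_j}/T
$$

to $x_j$ for $j\in[k]$, and the remaining probability to $x_0$.

Let $\psi_{j,a}(Y)$ be the mean of the lowest $\alpha_j(a)$-fraction of the distribution of $\langle u_j,Y-x_j\rangle$. Put $\phi_a=k^{-1}\sum_{j\in[k]}\psi_{j,a}$. This is a monetary member of $\mathfrak F$. The outcome $x_j$ itself shows that $\psi_{j,a}(X_a)\le0$, so $\phi_a(X_a)\le0$.

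Now consider $X_b$. The outcomes before $x_j$ have $\langle u_j,x_i-x_j\rangle>\gamma$. Those after it have $\langle u_j,x_i-x_j\rangle\ge-1$ and total probability at most $2\alpha_j(a)/B$. Hence $\psi_{j,a}(X_b)\ge-2/B$. If $b_j<a_j$, then $x_j$ has probability at most $\alpha_j(a)/B$, and so $\psi_{j,a}(X_b)\ge\gamma-5/B$. Thus, if $b_j<a_j$ for at least $k/4$ indices,

$$
\phi_a(X_b)\ge\gamma/4-5/B\ge\gamma/8>\varepsilon.
$$

Take a maximal code in $[q]^{k/2}$ with minimum Hamming distance at least $k/4$. It has at least

$$
\frac{q^{k/2}}{2^{k/2}q^{k/4}}=(q/4)^{k/4}\ge(\log T)^{k/8}
$$

words. Append to each word its reflection $(q+1-a_j)_{j\le k/2}$. Every ordered pair of distinct extended words then has $b_j<a_j$ in at least $k/4$ coordinates. Lemma D.2 completes the proof. ∎

## E Proof of Theorem 6.1

Apply the construction of Section B.4 to $(\xi_h,-\xi_h)$, whose outcomes lie in $D=\{(x,-x):x\in[0,1]^d\}$. A weight vector $(u^+,u^-)\in\Delta_{2d}$ acts on $x$ through $u^+-u^-$, which has $\ell_1$-norm at most one. Lemma C.1 therefore gives (8) for $D$, with $d$ in place of $N$.

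As in Section C.4, we obtain a lottery $\zeta_h$ with at most $n$ outcomes and two couplings. The first satisfies $\|\mathbb E[\zeta_h\mid\xi_h]-\xi_h\|_\infty\le\delta$. The second satisfies the same bound with the roles of $\xi_h$ and $\zeta_h$ reversed.

Use the first couplings, independently across stages. Given a policy $z$ for $\zeta$, define $z'=\mathbb E[z\mid\xi]$. This takes values in $\mathcal Z$ and has $z'_0=z_0$. By independence across stages, $z'_h$ depends only on $\xi_1,\dots,\xi_h$, so $z'$ is a policy for $\xi$. Assumption 6.1 and Jensen's inequality give

$$
G(z',\xi)+\Lambda\delta\mathbf 1\ \ge\ G\bigl(\mathbb E[z\mid\xi],\mathbb E[\zeta\mid\xi]\bigr)\ \ge\ \mathbb E[G(z,\zeta)\mid\xi].
$$

Condition on $G(z',\xi)$ and apply Lemma 2.2 to get $\phi(G(z',\xi))\ge\phi(G(z,\zeta))-\Lambda\delta$. This proves the statement about policies, and shows that $V(\phi,\xi)\ge V(\phi,\zeta)-\Lambda\delta$. The second couplings give the reverse inequality in the same way. ∎
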